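\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Periodic Open-Loop Schedules Minimize the Age of Information for
Integer Blocklengths and Almost All Error Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a status update link without feedback, on which every update is sent
with one of $K$ integer blocklengths. Periodic patterns of blocklengths are
known to beat the best constant blocklength in some cases. We ask whether
periodic patterns are enough to reach the optimum. For every $K$ and every
choice of the blocklengths, we prove that a periodic schedule is optimal among
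all open-loop policies, except for a set of error probability vectors of
Hausdorff dimension at most $K-1$. This holds for the average Age of
Information (AoI). It also holds for the average exponential AoI, provided that
each blocklength on its own has finite cost. The errors need not be rare, and
the blocklengths need not be well separated. The exceptional set cannot be
removed: we give two blocklengths for which the error probabilities without a
periodic optimum form a set of dimension exactly one. The proof first shows
that, for typical error probabilities, a minimal aperiodic optimum would have
to follow an interval exchange. It then shows that such a schedule could be
typically optimal only if a nonzero function of it had exactly vanishing
correlations at all large lags, in a sense strong enough to be impossible.
\end{abstract}

\begin{IEEEkeywords}
Age of Information, Open-Loop Scheduling, Finite Blocklength, Ergodic
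Optimization, Interval Exchanges.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Remote monitoring and control depend on how old the receiver's latest update
is. The Age of Information (AoI) measures this quantity \cite{kaul,yates}. When
updates are short packets, the blocklength affects the age in two opposite
ways. A long block is more likely to be decoded, but it arrives later and
occupies the channel for longer.

Work on this trade-off follows two lines. One fixes a single blocklength and
optimizes its value \cite{sac,wang}. The other uses acknowledgments to adapt
each transmission, which leads to a Markov decision process \cite{ceran,yao}.
Wegener and Jorswieck \cite{wj} observed that changing the blocklength can pay
off even without acknowledgments. They computed the cost of periodic schedules
in closed form and found patterns that beat every constant schedule. They also
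gave sufficient conditions for a constant schedule to be optimal, and
sufficient conditions for it to be suboptimal. Cyclic schedules are likewise
the usual design class for open-loop links with several sources
\cite{gamgam,liyana}.

These results leave open what the optimum is when it is not constant. The state
of the decision problem is a real number and need never repeat, so there is no
evident reason why any periodic schedule should be optimal. If none is, then a
search over patterns never reaches the optimum, however long the patterns are.

This is an instance of a conjecture of Hunt and Ott \cite{huntott}, which
predicts that optimal orbits are periodic for almost every parameter. For some
families with two symbols, the optimum is an evenly spread (Sturmian) sequence,
and its structure is well understood \cite{bousch,bm,dance}. For arbitrary
alphabets, Bochi and Rams \cite{bochirams} proved that optimal products of
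$2\times2$ matrices have zero entropy under domination and non-overlap
conditions. Periodicity is known to be typical when the cost function may be
perturbed in an infinite-dimensional space \cite{contreras,hao,gsz}. Gao, Shen
and Zhang \cite{gsz} also cover generic finite-dimensional families of smooth
costs. None of these results applies to the AoI problem. Its family of costs is
prescribed, it has only $K$ free parameters once the blocklengths are fixed,
and the state maps of different blocklengths may overlap arbitrarily.

This paper contributes the following results.
\begin{itemize}
\item For any $K$ integer blocklengths, a periodic schedule minimizes the
average AoI over all open-loop policies, for all error probabilities outside a
set of dimension at most $K-1$. The same holds for the average exponential AoI
when each blocklength on its own has finite cost (Theorem~\ref{thm:main}).
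\item The bound on the exceptional set is attained by an example with $K=2$
(Theorem~\ref{thm:sharp}).
\item As the main tool, we prove a non-cancellation property for the
correlations of interval exchanges and related sequences
(Lemma~\ref{lem:key}).
\end{itemize}

Our outline follows that of \cite{gsz}: prove zero entropy, remove overlaps,
and derive an identity that an aperiodic optimum must satisfy. Identities of
this kind go back to Bousch \cite{bousch}. In \cite{gsz}, the identity is
destroyed by a freely chosen perturbation of the cost. Here we have no such
freedom, and the main difficulty is to prove that the identity cannot hold for
all error probabilities at once.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states
the main result. Section~\ref{sec:structure} derives the structure of optimal
schedules, and Section~\ref{sec:exclude} completes the proof.
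Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion}
concludes.

\noindent\textit{Notation:}
The shift on two-sided sequences is $(Sx)_i=x_{i+1}$, and $x_{[i,j]}$ is the
word $x_i\cdots x_j$. A subshift is a nonempty closed shift-invariant set. It
is minimal if it contains no smaller subshift. The words of length $k$ that
occur in it form the set $\mathcal L_k$. We write $\mathcal H^s$ and
$\mathcal H^s_\infty$ for Hausdorff measure and content, which have the same
null sets. The lowest exponent of a Laurent series is denoted by $\ord$.

\section{System Model}\label{sec:model}

We use the model of \cite{wj}. A source sends fresh updates back to back. For
each update it picks a letter $e\in\{1,\dots,K\}$ and uses blocklength $n_e$,
where $0<n_1<\dots<n_K$ are integers. The update is lost with probability
$\epsilon_e\in(0,1)$, independently of all other updates. The age $\Delta(t)$
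starts at $n_1$, grows with slope one, and drops to $n_e$ when an update of
length $n_e$ is decoded. There is no feedback. A \emph{schedule} is a sequence
of letters, and an \emph{open-loop policy} is a possibly random schedule that
is independent of the channel.

Fix $\alpha\ge0$. Let $g(t)=t$ if $\alpha=0$, and let
$g(t)=(e^{\alpha t}-1)/\alpha$ otherwise. The cost of a policy is
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T g(\Delta(t))\,dt .
\end{equation}
For $\alpha=0$ this is the average AoI. For $\alpha>0$ it is an increasing
affine function of the average exponential AoI. Thus (\ref{eq:cost}) covers
problems (P1) and (P2) of \cite{wj}. Put
\[
b_e=g(n_e),\qquad c_e=\int_0^{n_e}g(t)\,dt,\qquad
\rho_e=\epsilon_e e^{\alpha n_e}.
\]
The constant schedule with letter $e$ has finite cost exactly when $\rho_e<1$.
We assume this for every $e$; it is automatic for $\alpha=0$. The blocklengths
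and $\alpha$ are fixed throughout, and the parameter is
$\rho=(\rho_e)_e\in(0,1)^K$, a rescaling of the error probabilities.

Let $m$ be the expected value of $g(\Delta)$ at the start of a block. As in
\cite{wj}, the letter $e$ incurs the expected cost $b_em+c_e$ and moves the
state to
\[
f_e(m)=b_e+\rho_e m .
\]
All states lie in $[0,D]$, where $D=\max_e b_e/(1-\rho_e)$. For a word $u$ of
length $\ell$, let $f_u=f_{u_0}\circ\dots\circ f_{u_{\ell-1}}$. For a two-sided
sequence $x$, define
\[
m(x)=\sum_{i\ge1}b_{x_{-i}}\rho_{x_{-i+1}}\cdots\rho_{x_{-1}},\qquad
p(x)=\sum_{i\ge0}\rho_{x_0}\cdots\rho_{x_{i-1}}b_{x_i}.
\]
Here $m(x)$ is the state produced by the past, and $p(x)$ is the increase of
all future costs per unit of that state. They satisfy
\begin{equation}\label{eq:rec}
m(Sx)=f_{x_0}(m(x)),\qquad p(x)=f_{x_0}(p(Sx)).
\end{equation}
Finally, let
\[
\lambda^*=\min_\mu
\frac{\int (b_{x_0}m(x)+c_{x_0})\,d\mu}{\int n_{x_0}\,d\mu},\qquad
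\phi(x)=b_{x_0}m(x)+c_{x_0}-\lambda^*n_{x_0},
\]
where $\mu$ ranges over shift-invariant probability measures. The minimum
exists by compactness and is continuous in $\rho$. We call the minimizers
\emph{optimal measures}.

\section{Optimality of Periodic Schedules}\label{sec:main}

A schedule is \emph{uniformly recurrent} if every word that occurs in it recurs
with bounded gaps. Periodic schedules and Sturmian schedules have this
property.

\begin{theorem}\label{thm:main}
Fix integers $0<n_1<\dots<n_K$ and $\alpha\ge0$. There is a set
$\mathcal E\subset(0,1)^K$ of Hausdorff dimension at most $K-1$, hence of
Lebesgue measure zero, such that for every $\rho\in(0,1)^K\setminus\mathcal E$:
\begin{enumerate}
\item a periodic schedule minimizes (\ref{eq:cost}) over all open-loop
policies;
\item every uniformly recurrent optimal schedule is periodic.
\end{enumerate}
\end{theorem}

The proof occupies the next two sections. By the theorem, evaluating the closed
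forms of \cite[Thms.~1 and~2]{wj} over patterns of increasing period reaches
the exact optimum at a finite period whenever $\rho\notin\mathcal E$. Error
probabilities are usually estimated, so the following consequence is also
relevant.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for every $\eta>0$ a finite
table of periodic schedules contains an exact optimum for all $\rho$ outside a
set of measure $\eta$. Moreover, almost every $\rho$ is a Lebesgue density
point of a set on which one and the same periodic schedule is optimal.
\end{corollary}

\begin{proof}
Each of the countably many periodic schedules is optimal on a relatively closed
set of parameters. By Theorem~\ref{thm:main}, these sets cover $(0,1)^K$ up to
a null set. Apply continuity of measure and the Lebesgue density theorem.
\end{proof}

From now on we fix $s>K-1$ and call a set of parameters \emph{negligible} if it
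is $\mathcal H^s$-null. Since $s$ is arbitrary, it suffices to prove the two
conclusions of Theorem~\ref{thm:main} outside a negligible set.

\section{Structure of Optimal Schedules}\label{sec:structure}

We start with a relative value function. The monotonicity in part 3) below is
the analogue of a geometric constraint used in \cite{bm,bochirams}.

\begin{lemma}\label{lem:dp}
For every $\rho$, each open-loop policy has cost at least $\lambda^*$. There
are a $D$-Lipschitz function $V$ on $[0,D]$ and a subshift $\mathcal T_\rho$
such that:
\begin{enumerate}
\item an invariant measure is optimal if and only if it is supported on
$\mathcal T_\rho$;
\item $\phi(x)=V(m(x))-V(m(Sx))$ for $x\in\mathcal T_\rho$, and the schedule
$x_0x_1\cdots$ has cost $\lambda^*$;
\item $(m(x)-m(y))(p(x)-p(y))\le0$ for all $x,y\in\mathcal T_\rho$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:dp}.

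All negligible sets will come from the following estimate, which is a form of
the higher-order transversality used by Hochman \cite{hochman}.

\begin{lemma}\label{lem:sub}
Let $\mathcal F$ be a locally bounded family of holomorphic functions on the
unit polydisc in $\mathbb C^K$. Assume that they are real at real points and
that the zero function is not in the closure of $\mathcal F$. For every closed
box $\mathcal B\subset(0,1)^K$ there are $C,\kappa>0$ such that
\[
\mathcal H^s_\infty\{\rho\in\mathcal B:|F(\rho)|\le\delta\}\le C\delta^\kappa
\qquad\text{for all }F\in\mathcal F,\ \delta>0 .
\]
\end{lemma}
The proof is given in Appendix~\ref{app:sub}.

The ranges of the maps $f_e$ may overlap, so $m$ need not determine the past.
The next lemma shows that on optimal sequences it typically does. We call
$\rho$ \emph{overlap-free} if, for $x,y\in\mathcal T_\rho$, the equality
$p(x)=p(y)$ implies $x_0=y_0$, and the equality $m(x)=m(y)$ implies
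$x_{-1}=y_{-1}$.

\begin{lemma}\label{lem:overlap}
All parameters outside a negligible set are overlap-free.
\end{lemma}
The proof is given in Appendix~\ref{app:overlap}.

We need three notions for a subshift $X$.
\begin{itemize}
\item A \emph{weight} $\omega$ is a finitely additive, shift-invariant, real
function on the closed-open subsets of $X$. It may take negative values. We
write $\omega(w)$ for its value on the cylinder of a word $w$, and $\omega(h)$
for the integral of a locally constant function $h$. Invariant measures are
weights.
\item The \emph{Rauzy graph} $G_k$ has vertices $\mathcal L_k$ and edges
$\mathcal L_{k+1}$. Each edge leads from its prefix to its suffix.
\item The \emph{extension graph} of a word $w$ is the bipartite graph on the
words $iw$ and $wj$, with one edge for each word $iwj$. The subshift is
\emph{eventually dendric} \cite{dolce} if this graph is a tree for all long
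words $w$.
\end{itemize}
If the extension graph of $w$ is a tree, then numbers $\omega(iw)$ and
$\omega(wj)$ with equal totals determine the numbers $\omega(iwj)$ uniquely.
Each of these is a signed sum of the given numbers, as one sees by cutting the
tree at the corresponding edge. Hence, in an eventually dendric subshift and
for large $k$, every circulation on $G_k$ extends to exactly one weight.
Integer circulations extend to integer weights. In particular, the weights form
a finite-dimensional space with a basis of integer weights.

\begin{lemma}\label{lem:iet}
Let $\rho$ be overlap-free, and let $X\subset\mathcal T_\rho$ be an infinite
minimal subshift. Then $X$ has a total order and a partition into closed-open
intervals $X_1<\dots<X_d$ with the following properties. The letter $x_0$ is
constant on each $X_j$, and $S$ maps $X_j$ increasingly onto an interval.
Recode $X$ by the itineraries through this partition. Then:
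\begin{enumerate}
\item $X$ is eventually dendric, and $|\mathcal L_k|\le dk$ for $k\ge1$;
\item every weight satisfies
$|\omega(w)|\le2(|w|+1)\sum_j|\omega(X_j)|$.
\end{enumerate}
For an integer weight $\omega$, let the \emph{type} of $(X,\omega)$ consist of
$d$, the order of the images $SX_j$, the letters on the $X_j$, and the numbers
$\omega(X_j)$.
\begin{enumerate}
\setcounter{enumi}{2}
\item Among all pairs $(X,\omega)$ of a given type, for all parameters
together, the number of different tables $(\omega(w))_{|w|\le\ell}$ is bounded
by a polynomial in $\ell$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:iet}. The lemma says that $X$ follows
an exchange of $d$ intervals. Several intervals may carry the same blocklength,
so $d$ can exceed $K$. Interval exchanges also arise from the related extremal
problems in \cite{deluca,brown}.

\section{Excluding Aperiodic Schedules}\label{sec:exclude}

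In this section, $b$ and $n$ denote the functions $x\mapsto b_{x_0}$ and
$x\mapsto n_{x_0}$. We first show that an aperiodic optimum at a typical
parameter must satisfy infinitely many exact identities.

\begin{lemma}\label{lem:resonance}
Outside a negligible set of parameters, the following holds. If $X$ is as in
Lemma~\ref{lem:iet}, then every weight on $X$ with $\omega(n)=0$ satisfies
\begin{equation}\label{eq:res}
\omega(b\cdot b\circ S^\ell)=0\qquad\text{for all }\ell\ge2 .
\end{equation}
\end{lemma}
The proof is given in Appendix~\ref{app:resonance}.

When $d>K$, different intervals could cancel each other in (\ref{eq:res}). The
Rudin--Shapiro sequence shows that, for the invariant measure of an aperiodic
sequence of linear complexity, correlations can indeed vanish at all nonzero
lags. The next lemma excludes such cancellation in our setting.

\begin{lemma}\label{lem:key}
Let $X$ be an infinite, minimal, eventually dendric subshift, and let $h$ be a
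real locally constant function on $X$. Suppose that there is an $\ell_0$ such
that $\omega(h\cdot h\circ S^\ell)=0$ for every weight $\omega$ and all
$\ell\ge\ell_0$. Then $h=0$.
\end{lemma}
The proof is given in Appendix~\ref{app:key}. If the hypothesis is imposed for
the invariant measure alone, one obtains a question about Lebesgue components
in the spectrum. Berk \cite{berk} excluded these for exchanges of three
intervals. Lemma~\ref{lem:key} allows any number of intervals, but it uses the
hypothesis for all weights.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho$ outside the negligible sets of Lemmas~\ref{lem:overlap}
and~\ref{lem:resonance}. We claim that every minimal subshift
$X\subset\mathcal T_\rho$ is a periodic orbit. Suppose that $X$ is infinite,
and let $\mu$ be an invariant probability measure on $X$. Apply (\ref{eq:res})
to $\omega-\omega(n)\mu/\mu(n)$. This gives, for every weight $\omega$,
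\begin{equation}\label{eq:gamma}
\omega(b\cdot b\circ S^\ell)=\gamma_\ell\,\omega(n)\quad(\ell\ge2),\qquad
\gamma_\ell=\frac{\mu(b\cdot b\circ S^\ell)}{\mu(n)} .
\end{equation}

The numbers $\gamma_\ell$ take only finitely many values. To see this, consider
the real $K\times K$ matrices $A$ such that $\omega(A_{x_0,x_\ell})=0$ for all
$\ell\ge2$ and all weights with $\omega(n)=0$. Since the blocklengths are
integers, this space is defined by rational equations. It contains
$(b_eb_{e'})_{e,e'}$, which is therefore a real combination of integer matrices
in the space. Choose an integer weight $\omega_0$ with $\omega_0(n)\ne0$. As in
(\ref{eq:gamma}), each such integer matrix satisfies
\[
\frac{\mu(A_{x_0,x_\ell})}{\mu(n)}
=\frac{\omega_0(A_{x_0,x_\ell})}{\omega_0(n)}\in\frac1{\omega_0(n)}\Z .
\]
The left side is bounded in $\ell$, so it takes finitely many values. The same
then holds for $\gamma_\ell$.

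The sequence $(\gamma_\ell)_{\ell\in\Z}$ is positive definite, so it is the
sequence of Fourier coefficients of a finite measure on the circle. Helson's
theorem \cite{helson} states that such a sequence, if it takes finitely many
values, agrees with a periodic sequence at all but finitely many indices. Let
$P$ be a period, and put $h=b\circ S^P-b$. By (\ref{eq:gamma}),
\[
\omega(h\cdot h\circ S^\ell)
=(2\gamma_\ell-\gamma_{\ell+P}-\gamma_{\ell-P})\,\omega(n)=0
\]
for all large $\ell$ and every weight. Lemma~\ref{lem:key} gives $h=0$. The
numbers $b_e$ are distinct, so every sequence in $X$ has period $P$. This
contradicts the assumption that $X$ is infinite, and the claim follows.

Every subshift contains a minimal one. Hence $\mathcal T_\rho$ contains a
periodic sequence, which is optimal by Lemma~\ref{lem:dp}. For the second
conclusion, the words of a uniformly recurrent schedule define a minimal
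subshift $X$. If the schedule is optimal, any limit of its empirical measures
is an optimal measure, and its support is $X$. Thus $X\subset\mathcal T_\rho$,
so $X$ and the schedule are periodic.
\end{proof}

\section{Example: Two Blocklengths without a Periodic Optimum}
\label{sec:example}

The following example shows that the exceptional set in Theorem~\ref{thm:main}
is needed and that its dimension can equal $K-1$. The mechanism is the Sturmian
one known from \cite{bm}.

\begin{theorem}\label{thm:sharp}
Let $K=2$, $(n_1,n_2)=(1,4)$ and $\alpha=0$. For every $\epsilon_2$
sufficiently close to $0.1$, there is an $\epsilon_1\in(0.8,0.88)$ for which no
periodic schedule is optimal. The pairs $(\epsilon_1,\epsilon_2)$ without a
periodic optimum form a set of Hausdorff dimension exactly one.
\end{theorem}
The proof is given in Appendix~\ref{app:sharp}.

\section{Conclusion}\label{sec:conclusion}

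For any finite set of integer blocklengths and almost all error probabilities,
restricting the design to periodic schedules loses nothing. This holds for the
average AoI, and for the average exponential AoI when each blocklength on its
own has finite cost. Error probabilities that require an aperiodic schedule
exist, but they form a set of codimension at least one.

The proof gives no bound on the optimal period, and it does not decide whether
a given vector of error probabilities is exceptional. It also does not cover
the exponential AoI when some blocklength is unstable on its own. These
questions remain to be studied.

\appendices

\section{Proof of Lemma \ref{lem:dp}}\label{app:dp}

For a finite word $u$, let $\Phi_u(m)$ be its total cost from state $m$, minus
$\lambda^*$ times its duration. This is an affine function of $m$ with slope
$f_u(0)\in[0,D]$. It is nonnegative at the state produced by repeating $u$
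periodically, by the definition of $\lambda^*$. Hence $\Phi_u\ge-D^2$ on
$[0,D]$. Conditioning on the schedule, every open-loop policy satisfies
$\mathbb E\int_0^Tg(\Delta)\,dt\ge\lambda^*(T-n_K)-D^2$. This proves the lower
bound on the cost.

Let $V=\inf_u\Phi_u$, with the empty word included. Then $V$ is finite and
$D$-Lipschitz, and
\begin{equation}\label{eq:bell}
V(m)\le b_em+c_e-\lambda^*n_e+V(f_e(m))\qquad\text{for all }m,e .
\end{equation}
Let $\mathcal T_\rho$ be the set of $x$ for which equality holds at
$(m,e)=(m(S^ix),x_i)$ for all $i\in\Z$. The difference of the two sides of
(\ref{eq:bell}) is continuous and nonnegative, and its integral under an
invariant measure is $\int\phi\,d\mu$. This proves 1) and shows that
$\mathcal T_\rho$ is nonempty. Part 2) follows by telescoping, because a change
of the initial state changes the total cost by at most $D^2$.

For 3), iterate (\ref{eq:bell}) along $x_0\cdots x_{\ell-1}$, once from $m(y)$
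and once from $m(x)$. The second chain consists of equalities, and the two end
states approach each other as $\ell\to\infty$. Subtracting gives
\[
V(m(y))-V(m(x))\le p(x)\,(m(y)-m(x)).
\]
Adding the same inequality with $x$ and $y$ exchanged proves 3).\hfill$\square$

\section{Proof of Lemma \ref{lem:sub}}\label{app:sub}

There are $k$ and $c>0$ such that, at each point of $\mathcal B$, each
$F\in\mathcal F$ has a partial derivative of order at most $k$ and modulus at
least $c$. Otherwise Montel's theorem would give a limit function that vanishes
to infinite order at some point, and hence identically. All derivatives of a
fixed order are bounded on $\mathcal B$, uniformly in $F$.

Choose an integer $N\ge3$ with $\beta=(N-1)(s-K+1)-1>0$, and put
$\delta_j=\delta^{N^{-j}}$. We may assume that $\delta$ is so small that
$\delta_k<\min\{c,1\}$. At a point with $|F|\le\delta$, consider the least
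$j+1$ for which some derivative of order $j+1$ has modulus greater than
$\delta_{j+1}$. Then some derivative $F'$ of order $j<k$ satisfies
\begin{equation}\label{eq:level}
|F'|\le t^N,\qquad |\nabla F'|>t,\qquad\text{where }t=\delta_{j+1}.
\end{equation}

Divide $\mathcal B$ into $O(t^{-K})$ boxes of diameter $O(t)$ on which
$\nabla F'$ varies by at most $t/(10K)$. On a box that meets the set
(\ref{eq:level}), one partial derivative has constant sign and modulus
comparable to $|\nabla F'|$. Two points of the set in that box then differ in
the corresponding coordinate by at most a constant times the sum of $t^{N-1}$
and their distance in the other coordinates. So this part of the set is covered
by $O(t^{-(N-2)(K-1)})$ sets of diameter $O(t^{N-1})$. Summing over the boxes,
the set (\ref{eq:level}) has content $O(t^\beta)$. There are finitely many
choices of $F'$, and $t\le\delta^{N^{-k}}$. The lemma follows with
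$\kappa=\beta N^{-k}$.\hfill$\square$

\section{Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

Let $\mathcal F$ consist of the functions $\rho\mapsto p(x)-p(y)$ with
$x_0\ne y_0$. Their value at $\rho=0$ is $b_{x_0}-b_{y_0}\ne0$, so
Lemma~\ref{lem:sub} applies. It suffices to work in the interior of one box
$\mathcal B$. Let $\bar\rho<1$ bound all coordinates in $\mathcal B$.

\emph{Step 1: Separation.}
Consider the at most $K^{2\ell}$ members of $\mathcal F$ for which $x$ and $y$
equal $1$ from position $\ell$ on. Choose $C_0$ with $K^2e^{-\kappa C_0}<1$. By
Lemma~\ref{lem:sub} and the Borel--Cantelli lemma, outside a negligible set all
these functions have modulus at least $e^{-C_0\ell}$ for all large $\ell$.

If two words $u\ne v$ of length $\ell$ have the same letter counts, then
$f_u-f_v$ is constant. Removing their common prefix shows that this constant is
one of the above functions times a product of fewer than $\ell$ factors
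$\rho_e$. So there is a $C=C(\rho)$ such that, for all large $\ell$ and all
such $u,v$,
\begin{equation}\label{eq:sep}
|f_u(0)-f_v(0)|>8e^{-C\ell}.
\end{equation}
We call such parameters \emph{separated}.

\emph{Step 2: At a separated parameter, every ergodic optimal measure $\mu$ has
entropy zero.}
We use a theorem of Feng and Hu \cite[Def.~2.1 and Thm.~2.8]{fenghu}. For an
ergodic measure, it states that the law of $p$ has local dimension $h_p/\chi$
almost everywhere, and likewise the law of $m$ has local dimension $h_m/\chi$.
Here $\chi=-\int\log\rho_{x_0}\,d\mu$ and
\[
h_p=H(x_0\mid p\circ S)-H(x_0\mid p),\qquad
h_m=H(x_0\mid m)-H(x_0\mid m\circ S).
\]
If one of the two laws has an atom, its dimension is zero. Suppose that neither
has an atom. By Lemma~\ref{lem:dp}, the pair $(m,p)$ lies on a monotone set.
Such a set is a graph over either coordinate, apart from countably many values.
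Hence $m$ and $p$ generate the same $\sigma$-algebra up to null sets. It
follows that $h_p+h_m=0$, and both dimensions are zero.

Thus one law always has dimension zero. We take it to be that of $p$; the other
case follows by reversing time. For $\eta>0$ and large $\ell$, Egorov's theorem
gives at most $e^{\eta\ell}$ intervals of length $4e^{-C\ell}$ that contain $p$
with probability greater than $3/4$. With probability greater than $1/2$, both
$p(x)$ and $p(S^\ell x)$ lie in these intervals. We have
$p(x)=f_u(p(S^\ell x))$ with $u=x_{[0,\ell-1]}$. By (\ref{eq:sep}), the two
intervals and the letter counts of $u$ determine $u$. So at most
$e^{2\eta\ell}(\ell+1)^K$ words carry probability greater than $1/2$. The
Shannon--McMillan--Breiman theorem bounds the entropy by $2\eta$, and $\eta$ is
arbitrary. This step is an elementary case of the principle in \cite{jordan}.

\emph{Step 3: Removing overlaps.}
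Let $\mathcal G_\rho$ be the set of sequences $x$ with
$|\sum_{i=j}^{j'}\phi(S^ix)|\le D^2$ for all $j\le j'$. It is a subshift that
contains $\mathcal T_\rho$, and all its invariant measures are optimal. If
$\rho^0$ is separated, Step 2 and the variational principle show that
$\mathcal G_{\rho^0}$ has topological entropy zero.

Choose $\eta>0$ with $e^{2\eta}\bar\rho^{\kappa}<1$. Then choose $L$ such that
$\mathcal G_{\rho^0}$ has at most $e^{\eta L}$ words of length $L$. The set of
pairs $(\rho,x)$ with $x\in\mathcal G_\rho$ is closed. Hence, for $\rho$ in a
neighborhood $U\subset\mathcal B$ of $\rho^0$, every word of length $L$ in
$\mathcal G_\rho$ occurs in $\mathcal G_{\rho^0}$. All the sets
$\mathcal G_\rho$ with $\rho\in U$ therefore contain only $O(e^{\eta\ell})$
words of length $\ell$ in total.

If $\rho\in U$ is not overlap-free, then two of these words, read forward or
backward and continued by $1$'s, give a member of $\mathcal F$ of modulus
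$O(\bar\rho^{\ell})$ at $\rho$. By Lemma~\ref{lem:sub}, these parameters have
content $O(e^{2\eta\ell}\bar\rho^{\kappa\ell})$ for every $\ell$. So they form
a negligible set. Countably many neighborhoods $U$ cover all separated
parameters, which finishes the proof.\hfill$\square$

\section{Proof of Lemma \ref{lem:iet}}\label{app:iet}

Write $x\preceq y$ if $m(x)\le m(y)$ and $p(x)\ge p(y)$. Any two points of $X$
are comparable by Lemma~\ref{lem:dp}. Since $\rho$ is overlap-free,
(\ref{eq:rec}) shows that $m$ determines the whole past and $p$ the whole
future. Hence $\preceq$ is a total order, and $m-p$ is an increasing
homeomorphism from $X$ onto a compact subset of $\R$. In particular, each
closed-open set is a finite union of closed-open intervals.

By (\ref{eq:rec}), $S$ is increasing on each set $X\cap\{x_0=e\}$. Split this
set into closed-open intervals $A$, and split its image into closed-open
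intervals $A'$. The nonempty sets $A\cap S^{-1}A'$ form the required partition.

For a word $w$ of the recoded subshift, let $I_w$ be the image of its cylinder
under $S^{|w|}$. Then $I_\emptyset=X$ and $I_{wj}=S(I_w\cap X_j)$, so each
$I_w$ is an interval. It is partitioned both by the intervals $I_{iw}$ and by
the intervals $I_w\cap X_j$. The extension graph of $w$ is the intersection
graph of these two partitions, and is therefore a forest. Counting its edges
and vertices gives
\[
|\mathcal L_{k+2}|-2|\mathcal L_{k+1}|+|\mathcal L_k|
=\sum_{w\in\mathcal L_k}(1-\text{number of components for }w)\le0 .
\]
The differences $|\mathcal L_{k+1}|-|\mathcal L_k|$ start at $d-1$, are
nonnegative, and do not increase. They are eventually constant, and from then
on all extension graphs are trees. This proves 1).

Call a closed-open initial segment of $X$ a \emph{cut}. If a cut $A$ lies
between $\bigcup_{i<j}X_i$ and $\bigcup_{i\le j}X_i$, then
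\[
A'=S(A\cap X_j)\cup\bigcup_{SX_i\prec SX_j}SX_i
\]
is a cut. For every weight, $\omega(A')-\omega(A)$ is a fixed linear form in
$(\omega(X_i))_i$ with coefficients in $\{0,\pm1\}$. By induction, $I_w$ is the
difference of two cuts whose weights are integer linear forms in
$(\omega(X_i))_i$, with coefficients of modulus at most $|w|+1$. This proves 2).

In the inductive step, the only decisions are comparisons of the two current
cuts with the ends of $X_j$. An invariant probability measure $\mu$ on $X$ has
full support, so it is strictly increasing on cuts. All decisions up to length
$\ell$ are therefore determined by the signs, at the point $(\mu(X_i))_i$, of
the integer forms with coefficients of modulus at most $2\ell+2$. These are
$O(\ell^d)$ forms on $\R^d$, and they have $O(\ell^{d^2})$ sign patterns. The
sign pattern and the type determine the table, which proves
3).\hfill$\square$

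\section{Proof of Lemma \ref{lem:resonance}}\label{app:resonance}

By Lemma~\ref{lem:iet}, $\sum_{|w|=\ell}|\omega(w)|=O(\ell^2)$, uniformly over
each type. Suppose that a function on $X$ is approximated, with an error that
is exponentially small in $k$, by functions of $x_{[-k,k]}$. Then the integrals
of the approximations converge, and the limit does not depend on their choice.
This extends $\omega$ linearly and shift-invariantly to all such functions,
which include $\phi$ and $V\circ m$. Part 2) of Lemma~\ref{lem:dp} gives
$\omega(\phi)=0$. If $\omega(n)=0$, this says that the power series
\[
F_\omega(\rho)=\omega(c_{x_0})+\sum_{\ell\ge1}
\omega\big(b_{x_0}\rho_{x_1}\cdots\rho_{x_{\ell-1}}b_{x_\ell}\big)
\]
vanishes at the given parameter. The series converges on the unit polydisc.

Now consider all pairs $(X,\omega)$ arising from any parameter, with $\omega$
an integer weight and $F_\omega$ not identically zero. Divide them into
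countably many classes by fixing the type, one monomial, and a nonzero value of
its coefficient. This is possible because the coefficients are integer
combinations of the fixed numbers $b_eb_{e'}$ and $c_e$. Lemma~\ref{lem:sub}
applies to each class.

By part 3) of Lemma~\ref{lem:iet}, a class has only polynomially many different
truncations at degree $\ell$. On a box whose coordinates are at most
$\bar\rho<1$, two members with the same truncation differ by
$O(\ell^2\bar\rho^\ell)$. The union of the zero sets of the whole class is thus
covered by polynomially many sets of content $O((\ell^2\bar\rho^\ell)^\kappa)$.
Letting $\ell\to\infty$ shows that this union is negligible.

Outside these countably many negligible sets, $F_\omega$ vanishes identically
for every integer weight with $\omega(n)=0$. Set all $\rho_e$ equal to $t$ and
take the coefficient of $t^{\ell-1}$ to obtain (\ref{eq:res}). Since $n$ is
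integer-valued, these integer weights span all weights with
$\omega(n)=0$.\hfill$\square$

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We regard the hypothesis as a linear relation between correlation sequences. At
a large scale $k$, all such relations are generated by relations with boundedly
many terms, each of probability $O(1/k)$. We show that a fixed relation of
nonzero size cannot be built from these.

Suppose that $h\ne0$, and fix an invariant probability measure $\mu$ on $X$. It
has full support. Since $X$ is infinite and eventually dendric, the difference
$r=|\mathcal L_{k+1}|-|\mathcal L_k|\ge1$ is constant for large $k$. Fix an
integer $C_1$ with $|\mathcal L_{k+1}|\le C_1k$ for $k\ge1$, and put
$C_2=C_1+1$.

\subsection*{Step 0: There are no short closed paths}

Suppose that, for infinitely many $k$, the graph $G_k$ has a closed path of
length at most $k/2$. By repeating it, we obtain one of length
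$P\in(k/4,k/2]$. Its edge counts form a circulation, which extends to a weight
$\omega$. For large $k$, the function $h\cdot h\circ S^P$ depends on at most
$k+1$ consecutive letters. Its integral is then its sum along the corresponding
sequence of period $P$. So
\[
0=\omega(h\cdot h\circ S^P)=\omega(h^2),
\]
and $h$ vanishes along that sequence. By minimality, every word on which $h$
depends occurs in each sufficiently long word of $X$. This forces $h=0$.
Therefore, for all large $k$,
\begin{equation}\label{eq:long}
\text{every closed path in $G_k$ is longer than $k/2$.}
\end{equation}

\subsection*{Step 1: Correlations as a linear map}

Let $\mathcal S$ be the space of rational-valued locally constant functions.
Let $\mathcal W$ be the dual of the space of rational weights. A function
$u\in\mathcal S$ has a class $[u]\in\mathcal W$, and $\mu$ defines a linear map
$\mathcal W\to\R$.

Let $\mathcal M$ be the quotient of $\mathcal S\otimes_\Q\mathcal S$ by the
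relations $(u\circ S)\otimes(v\circ S)=u\otimes v$. It is a module over
$\Q[z,z^{-1}]$, with $z(u\otimes v)=(u\circ S^{-1})\otimes v$. Let
$\mathcal M_H$ be the $\Q$-span of the elements $u\otimes v$ with $u,v$
functions of $x_{[-H,H]}$. The correlation map
\[
B(u\otimes v)=\sum_{t\in\Z}[\,(u\circ S^t)\cdot v\,]\,z^t
\]
is a module homomorphism into two-sided formal series over $\mathcal W$.

The hypothesis says that $h\otimes h$ solves the rational linear equations
$B(Q)_t=0$ for $|t|\ge\ell_0$. So it is a real combination of rational
solutions. Since $\mu(h^2)>0$, there is a $Q_0\in\mathcal M$ such that
\begin{equation}\label{eq:Q0}
Y_0=B(Q_0)\text{ has finitely many terms, and }\mu(Y_0)\ne0 .
\end{equation}
We will show that (\ref{eq:Q0}) is impossible.

\subsection*{Step 2: Coordinates and jumps}

A word is \emph{right-special} if it can be followed by at least two letters,
and \emph{left-special} if it can be preceded by at least two. Let $r(w)$ be
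the number of letters that can follow $w$. For long $w$, the tree property
gives $\sum_i(r(iw)-1)=r(w)-1$. So the number of right-special words of length
$k$ is eventually nondecreasing. It is at most $r$, and hence eventually
constant. Thus, from some length $L$ on, each right-special word has exactly
one right-special left extension, and the same letters can follow both.

The long right-special words are therefore the suffixes of finitely many
infinite pasts. For each such past, choose one following letter as a reference,
and pair it with each of the others. Completing these to points of $X$ gives
$r$ pairs $(x^a,y^a)$ that agree at all negative positions, where $y^a_0$ is
the reference letter. Let $u_a$ be the indicator of
$\{x_{[-L,0]}=x^a_{[-L,0]}\}$, and define
\[
J^+_a(u)=\sum_{t}\big(u(S^tx^a)-u(S^ty^a)\big)z^t\in\Q((z)).
\]
Then $J_a^+(u\circ S^{-1})=zJ_a^+(u)$, and the matrix $(J^+_a(u_{a'}))$ is
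$I+O(z)$.

If $u$ is a function of $x_{[-k,0]}$ with $k\ge L$, then
$u-\sum_a(u(x^a)-u(y^a))u_a$ does not depend on $x_0$. By iteration, a function
of $x_{[i,j]}$ is a function of $x_{[i,i+L-1]}$ plus a combination of the
functions $u_a\circ S^t$ with $i+L\le t\le j$.

Now take the quotient of $\mathcal S$ by the span of all shifts of the $u_a$.
In it, the functions of $x_{[0,L-1]}$ span a finite-dimensional space that
composition with $S$ maps into itself, and hence onto itself. So this space is
the whole quotient, and a polynomial in the shift with nonzero constant term
annihilates it.

Reversing time gives $r$ pairs $(\tilde x^a,\tilde y^a)$ that agree at all
positive positions, indicators $v_a$, and maps
$J_a^-(v)=\sum_t(v(S^{-t}\tilde x^a)-v(S^{-t}\tilde y^a))z^t$. Define the
module homomorphism $J:\mathcal M\to\Q((z))^{r^2}$ by
\[
J_{a,a'}(u\otimes v)=J^+_a(u)\,J^-_{a'}(v).
\]
The preceding paragraphs give a polynomial $q$ with $q(0)=1$ such that every
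$Q\in\mathcal M$ has an expansion
\begin{equation}\label{eq:iota}
qQ=\sum_{a,a'}\iota_{a,a'}(Q)\;u_a\otimes v_{a'},\qquad\text{and}\qquad
J(Q)=q^{-1}\mathsf J\,\iota(Q).
\end{equation}
Here $\iota(Q)$ is a vector of Laurent polynomials, and $\mathsf J=I+O(z)$ is a
fixed matrix of power series. The second identity shows that $\iota(Q)$ is
unique, so $\iota$ is a module homomorphism. If $Q\in\mathcal M_H$, all
exponents of $\iota(Q)$ are $O(H)$ in modulus, and $\ord J_{a,a'}(Q)\ge-2H$.

\subsection*{Step 3: The same relations at two scales}

An \emph{$(H,T)$-relation} is a pair $(Q,Y)$ such that $Q\in\mathcal M_H$, $Y$
is a Laurent polynomial over $\mathcal W$ with exponents in $[-H,H]$, and
\[
B(Q)_t=Y_t\qquad\text{for }|t|\le TH .
\]
Let $\mathcal R(H,T)$ be the $\Q(z)$-span of the vectors $(\iota(Q),Y)$ over
all $(H,T)$-relations. Its dimension is bounded and nonincreasing in $T$. Hence
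there are $T_0$ and $R$ such that
\[
\limsup_{H\to\infty}\dim\mathcal R(H,T)=R\qquad\text{for all }T\ge T_0 .
\]

Take a large multiple $M$ of $4$, and then a large $T\ge(C_2T_0+1)M$. Next,
choose a large $H$ such that $\dim\mathcal R(H,T)=R$ and
$\dim\mathcal R(H',T_0)\le R$ for all $H'\ge H$. Put $k=MH$. We may assume that
$(Q_0,Y_0)$ is an $(H,T)$-relation and that (\ref{eq:long}) holds. From now on,
implied constants depend on $X$, $Q_0$ and $T_0$, but not on $M$, $T$ or $H$.

Every $(H,T)$-relation is a $(C_2k,T_0)$-relation. Comparing dimensions gives
\[
\mathcal R:=\mathcal R(H,T)=\mathcal R(C_2k,T_0).
\]
Choose $(H,T)$-relations $(Q_i,Y_i)$, $1\le i\le R$, that give a basis of
$\mathcal R$.

The vectors $\iota(Q_i)$ are linearly independent over $\Q(z)$. Otherwise,
Cramer's rule gives a nontrivial identity $\sum_i\beta_i\iota(Q_i)=0$ with
Laurent polynomials $\beta_i$ whose exponents are $O(H)$. By (\ref{eq:iota}),
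$q\sum_i\beta_iB(Q_i)=0$. Thus $q\sum_i\beta_iY_i$ vanishes at all exponents
$|t|\le TH-O(H)$. Its exponents are $O(H)$, so it is zero when $T$ is large.
This contradicts the choice of the basis.

\subsection*{Step 4: A sparse basis at scale $k$}

The graph $G_k$ is strongly connected and is not a cycle. It has at most $2r$
vertices that are left- or right-special. Cutting it at these vertices splits
the edges into at most $3r$ paths, which we call \emph{segments}. Let $e_j$ be
the indicator that $x_{[0,k]}$ is the first edge of segment $j$. The indicators
of the later edges of that segment are $e_j\circ S^{-1}$, $e_j\circ S^{-2}$,
and so on. Hence every element of $\mathcal M_{k/2}$ is a rational combination
of the \emph{monomials}
\[
z^t\,e_j\otimes e_{j'},\qquad |t|\le C_1k ,
\]
and these lie in $\mathcal M_{C_2k}$. As coordinates on $\mathcal W$, we use
the weights that extend a basis of fundamental cycles of $G_k$. These weights
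take values in $\{0,\pm1\}$ on the edges.

For every fixed $A$, property (\ref{eq:long}) yields the following facts.
\begin{enumerate}
\item[(a)] Two visits to the same edge are more than $k/2$ steps apart. Hence
$\mu(e_j)\le2/k$. Also, each $J_{a,a'}(e_j\otimes e_{j'})$ has order at least
$-k$ and integer coefficients, and the moduli of its coefficients up to the
exponent $Ak$ sum to $O(1)$.
\item[(b)] Among the exponents $|t|\le Ak$, the series $B(e_j\otimes e_{j'})$
has $O(1)$ nonzero coefficients. Each has integer coordinates of size $O(1)$,
and its $\mu$-value is at most $2/k$.
\end{enumerate}
To prove (b), note that a path of length $O(k)$ runs through $O(1)$ segments.
So only $O(1)$ such paths begin and end with first edges of segments. This
bounds the number of nonzero coefficients and the number of cylinders in each.
In the same way, only $O(1)$ words with length between $k$ and $O(k)$ are both
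left- and right-special. When a weight is extended from the words $iw$ and $wj$
to the words $iwj$, its largest modulus can grow only at these words, and only
by a bounded factor. So the basis weights are $O(1)$ on all the cylinders
involved. The bound on the $\mu$-values follows from (a).

Now consider the linear system
\begin{equation}\label{eq:system}
B(Q)_t=Y_t,\qquad |t|\le T_0C_2k .
\end{equation}
Its unknowns are the coefficients of the monomials in $Q$ and the coordinates
of $Y_t$ for $|t|\le C_1k$; the other $Y_t$ are zero. There are $O(1)$ unknowns
at each of the $2C_1k+1$ \emph{positions} $t$. By (b), the system has bounded
integer coefficients. Moreover, the equations with index $t$ involve only the
positions in $t-\Lambda$, for a set $\Lambda\subset\Z$ of size $O(1)$.

We localize the solutions by an amenability argument in the spirit of
\cite{elek}. Join two positions if their difference lies in $\Lambda-\Lambda$.
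A ball of radius $\varrho$ in this graph has at most $(2\varrho+1)^{|\Lambda|}$
points. Fix a small constant $\eta>0$. Starting from any position, grow a ball
until the next layer has at most $\eta$ times as many points as the ball. By
polynomial growth, this happens at a bounded radius. Keep the ball as a
\emph{cluster}, discard the layer, and repeat in the remaining graph. The
clusters have size $O(1)$, and no equation involves two of them. We choose
$\eta$ so that fewer than $k/4$ unknowns sit at discarded positions.

A solution of (\ref{eq:system}) that vanishes at the discarded positions is a
sum of solutions supported on single clusters. The solutions on one cluster
have a basis of integer vectors with entries of size $O(1)$. We call these
basis vectors \emph{sparse}. They span a subspace of codimension less than
$k/4$ in the $\Q$-space of all solutions.

Every solution is a $(C_2k,T_0)$-relation, and so it defines a vector in
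$\mathcal R$. Let $\mathcal R'\subset\mathcal R$ be the $\Q(z)$-span of the
vectors defined by sparse solutions. The image of the solution space in
$\mathcal R/\mathcal R'$ has dimension less than $k/4$ over $\Q$. On the other
hand, $z^t(Q_i,Y_i)$ gives a solution for each $0\le t\le k/4$, by the choice
of $T$. If $(\iota(Q_i),Y_i)$ were not in $\mathcal R'$, these $k/4+1$
solutions would have linearly independent images. Therefore
$\mathcal R'=\mathcal R$, and we can choose sparse solutions $(Q'_i,Y'_i)$,
$1\le i\le R$, that give a second basis of $\mathcal R$.

\subsection*{Step 5: Comparing the two bases}

The matrix $q^{-1}\mathsf J$ is invertible over $\Q[[z]]$. Hence the least
order among the $R\times R$ minors of $(J(Q_i))_i$ equals the least order among
the $R\times R$ minors of $(\iota(Q_i))_i$. By Step 3, this order is finite and
$O(H)$. Label the $R$ coordinates of $J$ in a minor of least order as
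$J_1,\dots,J_R$.

There are unique $\xi_1,\dots,\xi_R\in\R((z))$ such that
\begin{equation}\label{eq:xi}
\mu(Y)=\sum_{j=1}^R\xi_jJ_j(Q)
\end{equation}
holds for the relations $(Q_i,Y_i)$. By linearity, it holds for every relation
whose vector lies in $\mathcal R$. Cramer's rule in this first basis gives
\begin{equation}\label{eq:order}
\ord\xi_j\ge-O(H).
\end{equation}

Cramer's rule in the sparse basis gives $\xi_j=N_j/\Theta$. Here
$\Theta=\det(J_j(Q'_i))_{j,i}$, and $N_j$ is obtained from $\Theta$ by
replacing row $j$ with $(\mu(Y'_i))_i$. A change of basis multiplies all
maximal minors by the same factor. So $\Theta$ is a minor of least order for
the sparse basis as well. It is therefore nonzero, with $\ord\Theta=O(k)$, and
its coefficients are integers.

By (b), the moduli of the coefficients of each $\mu(Y'_i)$ sum to $O(1/k)$.
Together with (a), this shows that the moduli of the coefficients of $N_j$, up
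to any exponent $O(k)$, sum to $O(1/k)$.

Apply (\ref{eq:xi}) to $(Q_0,Y_0)$:
\[
\Theta\,\mu(Y_0)=\sum_{j=1}^RN_j\,J_j(Q_0).
\]
We compare the coefficients at the exponent $\ord\Theta+\ord\mu(Y_0)$.
\begin{itemize}
\item On the left, we obtain a nonzero integer times the lowest coefficient of
$\mu(Y_0)$. Its modulus is at least a constant $c_0>0$ that depends only on
$Q_0$ and $\mu$.
\item On the right, (\ref{eq:order}) gives $\ord N_j\ge\ord\Theta-O(H)$. So
only the coefficients of $J_j(Q_0)$ up to an exponent $O(H)$ contribute. These
are $O(H)$, because $J_j(Q_0)$ is a fixed sum of products of two Laurent series
with bounded coefficients. The contributing coefficients of $N_j$ have
exponents $O(k)$, so their moduli sum to $O(1/k)$.
\end{itemize}
We conclude that $c_0=O(H/k)=O(1/M)$. This is false for large $M$. Hence
(\ref{eq:Q0}) is impossible, and $h=0$.\hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

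Let $\epsilon_1\in[0.8,0.88]$, and let $\epsilon_2$ be close to $0.1$. The
fixed points $\theta_e=n_e/(1-\epsilon_e)$ of the maps $f_e$ satisfy
$\theta_2<5\le\theta_1$. The functions $m$ and $p$ take values in
$I=[\theta_2,\theta_1]$. Since $\epsilon_1+\epsilon_2<1$, the interval $f_2(I)$
lies strictly below $f_1(I)$.

Suppose that $\mathcal T_\rho$ contains words $1u1$ and $2u2$. Choose points
$x$ and $y$ of $\mathcal T_\rho$ in which these words start at position $-1$.
Then $m(x)>m(y)$ and $p(x)>p(y)$, contrary to Lemma~\ref{lem:dp}. By
\cite[Prop.~2.1.3]{lothaire}, the absence of such a pair implies that any two
words of $\mathcal T_\rho$ of equal length differ by at most one in their
number of $2$'s. All optimal measures therefore give the letter $2$ the same
frequency $\vartheta$. A limit of optimal measures is optimal for the limit
parameter, so $\vartheta$ is continuous in $\epsilon_1$.

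The constant schedule with letter $a$ has cost $\lambda_a=\theta_a+n_a/2$. For
every letter $e$,
\[
n_em+\frac{n_e^2}{2}-\lambda_an_e+\theta_a(f_e(m)-m)
=\frac{n_e(n_e-n_a)}{2}+\big(n_e-(1-\epsilon_e)\theta_a\big)m .
\]
The right side is zero for $e=a$. If it is positive on $I$ for the other
letter, then integration shows that the constant sequence $a$ carries the only
optimal measure. Take $\epsilon_2=0.1$.
\begin{itemize}
\item For $\epsilon_1=0.8$, $a=1$ and $e=2$, the right side is
$6-m/2\ge3.5$ on $I$.
\item For $\epsilon_1=0.88$, $a=2$ and $e=1$, it is $-3/2+7m/15>0.57$ on $I$.
\end{itemize}
Both inequalities stay strict for $\epsilon_2$ near $0.1$. So $\vartheta$ runs
from $0$ to $1$ and is irrational for some $\epsilon_1\in(0.8,0.88)$. A
periodic optimal schedule would define an optimal measure with rational
frequency, so none exists there.

The set of pairs without a periodic optimum thus projects onto a set that
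contains an interval of values $\epsilon_2$. Its dimension is at least one, and
Theorem~\ref{thm:main} shows that it is at most one.\hfill$\square$

\end{document}
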